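# Optimal Rates for Spatial Regression with Partial Differential Equation Regularization without a Boundary Condition on the Misfit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial regression with partial differential equation regularization (SR-PDE) estimates a field $f_0$ with known Dirichlet boundary values by penalizing the misfit $Lf-u$ of a second-order elliptic equation. Arnone, Kneip, Nobile and Sangalli (2022) obtained a mean squared error of order nearly $n^{-4/5}$ in the plane, provided that the true misfit $Lf_0-u$ lies in $H^2$ and vanishes on the boundary. We work in dimension $d=2,3$, with Lipschitz diffusion and transport coefficients and with evenly spread data locations, such as quasi-uniform ones or independent draws from a density bounded above and below. We show that the usual estimator needs the boundary condition: if the misfit is in $H^1$ and has nonzero trace on a $C^2$ part of the boundary, its best rate is exactly $n^{-5/(5+d)}$. We then remove the condition by inserting in the penalty a fixed weight that vanishes on the boundary. The weighted estimator attains the optimal rate $n^{-2s/(2s+d)}$ whenever the misfit lies in $H^{s-2}$, $2\le s\le4$. This holds on every planar Lipschitz domain, and on three-dimensional $C^2$ domains and Lipschitz polyhedra. For $f_0\in H^s$, the linear finite-element estimator attains the same rate on Lipschitz polygons and polyhedra, convex or not, using suitably sized quasi-uniform meshes unrelated to the data. For $s=4$, order $n^{2d/(8+d)}$ nodes suffice, and this order cannot be reduced for such meshes.

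*Key words and phrases:* Boundary bias, finite elements, smoothing, spatial statistics.

## 1. Introduction

SR-PDE (Azzimonti et al. (2014, 2015)) is a penalized least squares method for data scattered over a domain of complicated shape. Its penalty is the squared $L^2$ norm of $Lf-u$, where the equation $Lf=u$ describes the field approximately.

Arnone et al. (2022) studied its mean squared error (MSE) on planar $C^2$ domains, under a discrepancy condition on the data locations. Their Theorem 3 gives the rate $n^{-2/3}$ for $f_0\in H^2$. It gives the rate $n^{-4/5}$ if the misfit $g_0=Lf_0-u$ belongs to $H^2$ and vanishes on the boundary. Both rates carry an arbitrarily small loss in the exponent. For the finite-element estimator they obtain $n^{-2/3}$ in the empirical norm, assuming that $L$ is self-adjoint, that the mesh is built on the data locations, and again that $g_0$ vanishes on the boundary.

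This last condition asks the approximate model to be exact along the whole boundary, and even polynomial fields violate it. Without it, Arnone et al. (2022) bound the bias by $\lambda^{5/8}$, where $\lambda$ is the smoothing parameter, and they observe the rate $n^{-5/7}$ numerically. We prove that this slowdown is real and that it can be avoided. The remedy is to penalize $\int_\Omega\omega(Lf-u)^2$, with a weight $\omega$ that vanishes on the boundary and does not depend on $n$ or $f_0$. In the finite-element method, only the mass matrix changes. In the plane, the rates compare as follows.

| Misfit $g_0$ | Arnone et al. (2022), Theorem 3 | $\omega\equiv1$, this paper | Vanishing weight, this paper |
|---|---|---|---|
| $L^2$ | $n^{-2/3+\eta}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $H^2$, zero trace | $n^{-4/5+\eta}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $H^2$, nonzero trace | $n^{-2/3+\eta}$ | $n^{-5/7}$, sharp on $C^2$ domains and polygons | $n^{-4/5}$ |

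The boundary bias of univariate smoothing splines was identified by Rice and Rosenblatt (1983). The idea of removing it by relaxing the penalty near the boundary is due to Oehlert (1992), for splines on an interval. Hangelbroek (2018) overcomes a related effect in surface spline approximation by adding centers near the boundary.

The loss $\eta$ is already known to be removable in the cases of the table where $\omega\equiv1$ is optimal. For $H^2$ fields, Chen, Zhang and Zou (2022), building on Utreras (1988), obtain the exact rate in the empirical norm. Their framework contains the unweighted estimator, on quasi-uniform designs, and includes discretization. For random designs, the zero-trace case is a source condition of the kind treated by Caponnetto and De Vito (2007). Among other related results, Ferraccioli, Sangalli and Finos (2022) study consistency and asymptotic normality of discrete SR-PDE estimators. Doumèche (2026) obtains minimax rates for constant-coefficient operators, using an additional Sobolev penalty of order $s$.

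To our knowledge, the new results here are the optimal rate from the misfit penalty alone with no condition on the trace of $g_0$, the lower bound for the unweighted estimator, and the finite-element rates faster than $n^{-4/(4+d)}$. Our proofs use only interior elliptic regularity, which is why re-entrant corners are allowed.

Section 2 defines the estimator. Section 3 studies its bias, variance and MSE. Section 4 describes the discretization, and Section 5 analyzes it. Section 6 lists the questions left open.

## 2. The Infinite-Dimensional Estimation Problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. At fixed locations $\mathbf p_i\in\Omega$ we observe
$$z_i=f_0(\mathbf p_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are uncorrelated, with mean zero and variance $\sigma^2$. Let
$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf,\qquad a(f,\psi)=\int_\Omega(\mathbf K\nabla f\cdot\nabla\psi+\mathbf b\cdot\nabla f\,\psi+cf\psi).$$
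Here $\mathbf K$ is symmetric and uniformly positive definite, $\mathbf K$ and $\mathbf b$ are Lipschitz, and $c$ is bounded. The formal adjoint of $L$ is $L^*$. We assume that $u\in L^2(\Omega)$, that $f_0\in H^1(\Omega)$ has a known trace $\gamma$, and that $g_0=Lf_0-u\in L^2(\Omega)$.

For a weight $\omega$, let $V_\gamma=\{f\in H^1(\Omega): f|_{\partial\Omega}=\gamma,\ \omega^{1/2}Lf\in L^2(\Omega)\}$. Its elements are continuous in $\Omega$ by interior regularity. The estimator is
$$\hat f=\operatorname*{argmin}_{f\in V_\gamma}\ \frac1n\sum_{i=1}^n(f(\mathbf p_i)-z_i)^2+\lambda\int_\Omega\omega\,(Lf-u)^2.\tag{2.1}$$
For $\omega\equiv1$, $f_0\in H^2$ and a $C^2$ boundary, this is the estimator of Arnone et al. (2022).

Write $\delta(\mathbf p)=\operatorname{dist}(\mathbf p,\partial\Omega)$ and $\Omega_\tau=\{\mathbf p\in\Omega:\delta(\mathbf p)<\tau\}$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that this holds in both directions. Unless stated otherwise, constants depend only on $\Omega$, $L$, $\omega$, the Sobolev exponents involved, and the constants in the assumptions.

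**Assumption 1.** *The weight is of one of two kinds.*

- *Standard: $\omega\equiv1$. We then put $\alpha=\beta=0$.*
- *Relaxed: $\omega\in H^2(\Omega)$ and $\delta^\beta\lesssim\omega\lesssim\delta$ for some $\beta\in[1,4/d)$. We then put $\alpha=1$.*

### 2.1. Examples of relaxed weights

On the unit ball, $\omega(\mathbf p)=1-|\mathbf p|^2$ is a relaxed weight. More generally, we have the following.

**Lemma 1.** *A relaxed weight exists on every planar Lipschitz domain, on every $C^2$ domain, and on every Lipschitz polyhedron.*

**Proof.** In the plane, take $\omega=\tilde\delta^{7/4}$, where $\tilde\delta\asymp\delta$ is the regularized distance, which satisfies $|D^k\tilde\delta|\lesssim\delta^{1-k}$ (Stein (1970, Ch. VI)). Then $|D^2\omega|\lesssim\delta^{-1/4}\in L^2(\Omega)$. On a $C^2$ domain, take a function in $C^2(\bar\Omega)$ that is positive in $\Omega$ and equals $\delta$ near the boundary.

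For a polyhedron, fix $\beta\in(1,4/3)$. Triangulate the boundary, and let $\Theta$ be the distance to the union of the edges of the triangles. Take a Whitney cover of $\bar\Omega\cap\{\Theta>0\}$ by balls $B_j$ of radii $R_j\asymp\Theta|_{B_j}$, so small that $4B_j$ meets no edge and at most one triangle. Let $\{\phi_j\}$ be the associated partition of unity.

If $2B_j$ meets a triangle, then $\delta$ is affine on $B_j\cap\Omega$, and we put $\delta_j=\delta$. Otherwise we put $\delta_j=R_j$, which is comparable to $\delta$ on $B_j$. Then $\omega=\sum_j\phi_jR_j^{\beta-1}\delta_j$ satisfies $\omega\asymp\Theta^{\beta-1}\delta\ge\delta^\beta$ and $|D^2\omega|\lesssim\Theta^{\beta-2}\in L^2(\Omega)$. ∎

### 2.2. Well-posedness and linearity of the estimator

We describe the design by a length $q_n$. Cubes are closed and parallel to the axes.

**Assumption 2.** *Every cube of side $\tau\ge q_n$ contained in $\Omega$ contains at least $\kappa_1n\tau^d$ locations, where $\kappa_1>0$.*

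**Assumption 3.** *Every cube of side $\tau\ge q_n$ contains at most $\kappa_2n\tau^d$ locations.*

Both hold with $q_n\asymp n^{-1/d}$ for quasi-uniform locations. For independent locations with a density bounded above and away from zero, they hold almost surely for large $n$ with $q_n\asymp(\log n/n)^{1/d}$, by the Chernoff bound on a grid and the Borel–Cantelli lemma. Expectations are then conditional on the locations. The planar discrepancy assumptions of Arnone et al. (2022) imply Assumption 2 with $q_n=o(\lambda^{1/2})$, which is more than Theorems 1–3 require.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and let $\|\cdot\|_E$ be the $L^2$ norm on a set $E$. Put
$$(v,w)_n=\frac1n\sum_iv(\mathbf p_i)w(\mathbf p_i),\qquad(v,w)_*=\int_\Omega\frac{vw}\omega,$$
with norms $\|\cdot\|_n$ and $\|\cdot\|_*$. On $X=\{v\in H^1_0(\Omega):\omega^{1/2}Lv\in L^2(\Omega)\}$, define
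$$Gv=\omega Lv,\qquad J(v)=\|Gv\|_*,\qquad\langle v,w\rangle_\lambda=(v,w)_n+\lambda(Gv,Gw)_*,$$
and let $\|v\|_\lambda^2=\langle v,v\rangle_\lambda$.

We use three standard facts. The first two are Hardy's inequality and a consequence of the trace theorem (Grisvard (1985, Sections 1.4 and 1.5)):
$$\|v/\delta\|\lesssim\|\nabla v\|\quad(v\in H_0^1),\tag{2.2}$$
$$\|w\|_{\Omega_\tau}^2\lesssim\tau\|w\|_{H^\theta}^2\quad(\theta>1/2).\tag{2.3}$$
In particular, $|\Omega_\tau|\lesssim\tau$, and $\delta^{-\theta}$ is integrable for $\theta<1$.

For the third, let $\tau\le1$, and let $\chi_\tau$ be a smooth cutoff that equals $0$ on $\Omega_{\tau/2}$ and $1$ off $\Omega_\tau$, with $|D^k\chi_\tau|\lesssim\tau^{-k}$. Extend the coefficients to a neighborhood of $\bar\Omega$, and apply the interior $H^2$ estimate (Gilbarg and Trudinger (2001, Thm. 8.8)) to $\chi_\tau v$. This gives
$$\|\chi_\tau v\|_{H^2}\lesssim\|\chi_\tau Lv\|+\tau^{-1}\|\nabla v\|_{\Omega_\tau}+\tau^{-2}\|v\|_{\Omega_\tau}+\|v\|_{H^1},\tag{2.4}$$
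and the same estimate holds for $L^*$.

The weight makes the smoothing length vary over the domain. For $0<t\le1$, put
$$r_t=t^{1/(4-\beta)},\qquad\ell_t=\{t(\delta+r_t)^\beta\}^{1/4},\qquad r=r_\lambda.$$
Then $r_t\le\ell_t\le\delta+r_t$ and $|\nabla\ell_t|\le1/2$.

Where $\delta\ge r_t$, we have $\omega^{-1/2}\lesssim t^{1/2}\ell_t^{-2}$. Where $\delta<r_t$, we have $\omega^{-1/2}\lesssim r_t^{1-\beta/2}/\delta\lesssim t^{1/2}/(\ell_t\delta)$. Applying (2.2) to $\psi/\ell_t$, we obtain
$$\|\psi\|_*\lesssim t^{1/2}\big(\|\nabla\psi/\ell_t\|+\|\psi/\ell_t^2\|\big),\qquad\psi\in H^1_0.\tag{2.5}$$
By density, it follows that $a(v,\psi)=(Gv,\psi)_*$ for all $v\in X$ and $\psi\in H_0^1$.

Given positive functions $\ell$ and $\rho$, write $[v]_\rho^2=\|\rho\nabla v\|^2+\|\rho v/\ell\|^2$.

**Lemma 2.** *Let $\ell$ and $\rho$ be positive Lipschitz functions on $\bar\Omega$, with $\ell\lesssim1$ and $|\nabla\rho|\le\rho/\ell$. Suppose that $v,\psi\in H_0^1$ satisfy*
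$$\|(\nabla\psi-\rho^2\nabla v)/\rho\|+\|\psi/(\rho\ell)\|\lesssim\|\rho v/\ell\|,\tag{2.6}$$
*as they do when $\psi=\rho^2v$. Then $[\psi]_{1/\rho}\lesssim[v]_\rho$ and*
$$\min\{a(v,\psi),a(\psi,v)\}\ge C^{-1}\|\rho\nabla v\|^2-C\|\rho v/\ell\|^2.$$

**Proof.** The first claim is immediate. Both forms differ from $\int\rho^2\mathbf K\nabla v\cdot\nabla v$ by at most $C[v]_\rho\|\rho v/\ell\|$, so Young's inequality gives the second. ∎

**Lemma 3.** *Under Assumption 1, for $v\in X$ and $0<t\le1$,*
$$\|\ell_t\nabla v\|\lesssim\|v\|+t^{1/2}J(v).\tag{2.7}$$
*Moreover, there is $\lambda_0\in(0,1]$ such that, if Assumption 2 holds, $\lambda\le\lambda_0$ and $q_n\le r$, then*
$$\|v\|+r\|\nabla v\|\lesssim\|v\|_\lambda.\tag{2.8}$$

**Proof.** Use Lemma 2 with $\rho=\ell=\ell_t$ and $\psi=\ell_t^2v$. By (2.5),
$$a(v,\psi)\le J(v)\|\psi\|_*\lesssim t^{1/2}J(v)\big(\|\ell_t\nabla v\|+\|v\|\big),$$
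and (2.7) follows.

Now consider the cubes $Q$ of a grid of side $r$ that lie in $\Omega\setminus\Omega_r$. They cover $\Omega\setminus\Omega_{3r}$, and (2.2) gives $\|v\|_{\Omega_{3r}}\lesssim r\|\nabla v\|$. Let $v_Q$ be the mean of $v$ on $Q$. Assumption 2 and the scaled embedding $H^2\subset C^0$ give
$$\|v\|_Q^2\lesssim r^d\min_{\mathbf p_i\in Q}v(\mathbf p_i)^2+r^d\|v-v_Q\|_{L^\infty(Q)}^2\lesssim\frac1n\sum_{\mathbf p_i\in Q}v(\mathbf p_i)^2+r^2\|\nabla v\|_Q^2+r^4\|D^2v\|_Q^2.$$
On the support of $\chi_r$ we have $r^4=\lambda r^\beta\lesssim\lambda\omega$. Hence (2.4) and (2.2) yield $r^2\|\chi_rv\|_{H^2}\lesssim\lambda^{1/2}J(v)+r\|\nabla v\|$. Summing over the cubes, we get
$$\|v\|\lesssim\|v\|_\lambda+r\|\nabla v\|.\tag{2.9}$$
For $1\le\Lambda\le1/\lambda$, inequality (2.7) with $t=\Lambda\lambda$ gives
$$r\|\nabla v\|\lesssim\Lambda^{-1/(4-\beta)}\big(\|v\|+(\Lambda\lambda)^{1/2}J(v)\big).$$
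Fix $\Lambda$ so large that the term in $\|v\|$ can be absorbed in (2.9), and put $\lambda_0=1/\Lambda$. ∎

By (2.8) and (2.4), $X$ is a Hilbert space under $\langle\cdot,\cdot\rangle_\lambda$. Since $V_\gamma=f_0+X$, problem (2.1) has a unique solution. It is $\hat f=f_0-\mathcal B+\hat w$, where $\mathcal B,\hat w\in X$ solve
$$\langle\mathcal B,v\rangle_\lambda=\lambda(g_0,Gv),\qquad\langle\hat w,v\rangle_\lambda=\frac1n\sum_i\varepsilon_iv(\mathbf p_i),\qquad v\in X.\tag{2.10}$$
Thus $\mathcal B$ is the bias, $\hat w$ has mean zero, and
$$\operatorname{MSE}(\hat f)=\mathbb E\|\hat f-f_0\|^2=\|\mathcal B\|^2+\mathbb E\|\hat w\|^2.$$

## 3. Rates for the SR-PDE Estimator: Infinite-Dimensional Problem

We say that the misfit has *order $s$* in the following cases, and we write $|g_0|_s$ for its norm in the space named.

- **Relaxed weight:** $s\in[2,4]$ and $g_0\in H^{s-2}(\Omega)$.
- **Standard weight:** $s=2$ and $g_0\in L^2$; or $s=5/2$ and $g_0\in H^1$; or $s=4$ and $g_0\in H^2\cap H^1_0$.

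If the coefficients and $u$ are smooth on $\bar\Omega$, then with a relaxed weight every $f_0\in H^s(\Omega)$ has a misfit of order $s$.

### 3.1. Convergence of the bias term

Define
$$\mathcal K(\lambda)=\inf_{\varphi\in H^2\cap H_0^1}\big\{\lambda^{1/2}\|\omega g_0-\varphi\|_*+\lambda\|\varphi\|_{H^2}\big\}.$$
The function that must be approximated with zero boundary values is $\omega g_0$, rather than $g_0$. This is the reason for the weight.

**Theorem 1.** *Under Assumptions 1 and 2, if $\lambda\le\lambda_0$ and $q_n\le r$, then $\|\mathcal B\|\lesssim\mathcal K(\lambda)$. If the misfit has order $s$, then $\mathcal K(\lambda)\lesssim\lambda^{s/4}|g_0|_s$.*

**Proof.** For $\varphi\in H^2\cap H_0^1$ and $v\in X$, we have $(\varphi,Gv)_*=a(v,\varphi)=(v,L^*\varphi)$. Therefore
$$(g_0,Gv)=(\omega g_0-\varphi,Gv)_*+(v,L^*\varphi).\tag{3.1}$$
By (2.10) and (2.8), $\|\mathcal B\|\lesssim\|\mathcal B\|_\lambda\lesssim\mathcal K(\lambda)$.

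Let $g_0\in H^\theta$, with $0\le\theta\le2$, and let $0<\tau\le1$. Extend $g_0$ to $\mathbb R^d$ and remove the frequencies above $1/\tau$. The resulting function $g_\tau$ satisfies
$$\tau^{-\theta}\|g_0-g_\tau\|+\|g_\tau\|_{H^\theta}+\tau^{2-\theta}\|g_\tau\|_{H^2}\lesssim\|g_0\|_{H^\theta}.$$

For a relaxed weight, take $\theta=s-2$ and $\varphi=\omega g_\tau$. Since $H^2(\Omega)$ is an algebra and $\omega$ vanishes on the boundary, $\varphi\in H^2\cap H_0^1$ and $\|\varphi\|_{H^2}\lesssim\|g_\tau\|_{H^2}$. Also, $\|\omega g_0-\varphi\|_*=\|\omega^{1/2}(g_0-g_\tau)\|$. The choice $\tau=\lambda^{1/4}$ proves the claim.

For the standard weight, take $\varphi=0$ if $s=2$, and $\varphi=g_0$ if $s=4$. If $s=5/2$, take $\theta=1$ and $\varphi_\tau=\chi_\tau g_\tau$. By (2.3),
$$\|g_0-\varphi_\tau\|\lesssim\tau^{1/2}\|g_0\|_{H^1},\qquad\|\varphi_\tau\|_{H^2}\lesssim\tau^{-3/2}\|g_0\|_{H^1}.\tag{3.2}$$
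Again, choose $\tau=\lambda^{1/4}$. ∎

### 3.2. Convergence of the variance term

We must show that weakening the penalty does not increase the order of the variance. We count degrees of freedom with an adapted partition, in the manner of Birman and Solomyak (1967).

**Lemma 4.** *Under Assumption 1, for each $t\in(0,1]$ there is a subspace of $X$, of codimension $\lesssim t^{-d/4}$, on which $\|v\|^2\le tJ(v)^2$.*

**Proof.** Extend $v$ by zero, and $\ell_t$ by $r_t$, outside $\Omega$. Fix $\eta\in(0,1)$. Consider the maximal dyadic cubes $Q$ with $\operatorname{side}(Q)\le\eta\inf_Q\ell_t$, and keep those that meet $\Omega$.

Maximality and the Lipschitz bound on $\ell_t$ give $\sup_Q\ell_t\le C_\eta\operatorname{side}(Q)$. Hence $1\le C_\eta\int_Q\ell_t^{-d}$. A cube that leaves $\Omega$ has side at most $r_t$, so the cubes cover a volume $\lesssim r_t$ outside $\Omega$. Their number is therefore at most
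$$C_\eta\Big(\int_\Omega\ell_t^{-d}+r_t^{1-d}\Big)\le C_\eta\Big(t^{-d/4}\int_\Omega\delta^{-\beta d/4}+t^{-(d-1)/(4-\beta)}\Big)\le C_\eta'\,t^{-d/4},\tag{3.3}$$
where both terms are controlled because $\beta d<4$.

If $v$ has mean zero on every cube, Poincaré's inequality and (2.7) give
$$\|v\|\lesssim\eta\|\ell_t\nabla v\|\lesssim\eta\big(\|v\|+t^{1/2}J(v)\big).$$
It suffices to fix $\eta$ small enough. ∎

**Theorem 2.** *Under Assumptions 1 and 2, if $\lambda\le\lambda_0$ and $q_n\le r$, then*
$$\mathbb E\|\hat w\|^2\lesssim\frac{\sigma^2}{n\lambda^{d/4}}.$$

**Proof.** By Lemma 4, the embedding of $(X,\|\cdot\|_\lambda)$ into $L^2$ is compact. Choose an orthonormal basis $\{v_k\}$ of $X$ that is orthogonal in $L^2$, with $\xi_k=\|v_k\|^2$ nonincreasing. By (2.8), $\xi_k\lesssim1$. By Lemma 4 and the min–max principle, $\xi_k\le t/\lambda$ whenever $t\le1$ and $k>Ct^{-d/4}$. Hence
$$\xi_k\lesssim\min\{1,\lambda^{-1}k^{-4/d}\},\qquad\sum_k\xi_k\lesssim\lambda^{-d/4}.$$
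Finally, (2.10) gives $\mathbb E\langle\hat w,v_k\rangle_\lambda^2=\sigma^2\|v_k\|_n^2/n\le\sigma^2/n$, and $\|\hat w\|^2=\sum_k\xi_k\langle\hat w,v_k\rangle_\lambda^2$. ∎

### 3.3. Convergence of the MSE

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the misfit have order $s$. Set $\lambda=n^{-4/(2s+d)}$, and suppose that $\lambda\le\lambda_0$ and $q_n\le\lambda^{1/(4-\beta)}$. Then*
$$\operatorname{MSE}(\hat f)\lesssim(|g_0|_s^2+\sigma^2)\,n^{-2s/(2s+d)}.$$
*In particular, with a relaxed weight, the rate is $n^{-8/(8+d)}$ whenever $Lf_0-u\in H^2(\Omega)$, whatever its boundary values.*

**Proof.** Theorems 1 and 2 give $\operatorname{MSE}(\hat f)\lesssim\lambda^{s/2}|g_0|_s^2+\sigma^2/(n\lambda^{d/4})$. Substitute the value of $\lambda$. ∎

The rate $n^{-2s/(2s+d)}$ is the minimax rate for smoothness $s$ (Stone (1982)). Since $(2s+d)(4-\beta)>4d$, the condition on $q_n$ holds for large $n$ under both the quasi-uniform and the random designs of Section 2.2.

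The next theorem shows that the standard weight cannot do as well. It applies to each individual field and to every deterministic choice of $\lambda$.

**Theorem 4.** *Let $\omega\equiv1$ and $\sigma>0$, and let Assumptions 2 and 3 hold with $q_n\le n^{-1/(5+d)}$. Suppose that $g_0\in H^1(\Omega)$, and that its trace does not vanish almost everywhere on some relatively open $C^2$ part of $\partial\Omega$. Then, for large $n$,*
$$\inf_{\lambda>0}\operatorname{MSE}(\hat f)\asymp n^{-5/(5+d)},$$
*with constants that also depend on $g_0$ and $\sigma$.*

**Proof.** The upper bound is Theorem 3 with $s=5/2$. Put $\tau_n=n^{-1/(5+d)}$. For large $n$, Lemma 3 applies with smoothing parameter $\tau_n^4$. The norms $\|\cdot\|_\lambda$ are equivalent for fixed $n$, so $\hat f$ exists and (2.10) holds for every $\lambda>0$.

*Case 1: $\lambda\ge\tau_n^4$.* Let $\nu$ be the outer normal. Choose a smooth $\phi$, supported near the $C^2$ part in a region where $\delta$ is $C^2$ up to the boundary, such that $\int_{\partial\Omega}g_0\phi\,\nu\cdot\mathbf K\nu=1$. Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=0$ and $\zeta'(0)=1$. For $q_n\le\tau\le1$, the function $v=\tau\zeta(\delta/\tau)\phi$ belongs to $X$ and satisfies
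$$\|v\|_n^2\lesssim\tau^3,\qquad\|v\|_{H^1}^2\lesssim\tau,\qquad\|Lv\|^2\lesssim\tau^{-1}.$$
The first bound uses Assumption 3 and a cover of $\Omega_\tau$ by $\lesssim\tau^{1-d}$ cubes of side $\tau$.

On the boundary, $\nabla v=-\phi\nu$. Green's formula therefore gives $(g_0,Lv)=1+a(v,g_0)$, which is at least $1/2$ if $\tau$ is below a fixed $\tau_0\le1$. Take $\tau=\min\{\lambda^{1/4},\tau_0\}$, which is at least $\tau_n$ for large $n$. Then $\|v\|_\lambda^2\lesssim\lambda/\tau$, and testing (2.10) with $v$ yields
$$\|\mathcal B\|_\lambda\gtrsim(\lambda\tau)^{1/2}.\tag{3.4}$$

Next, test (2.10) with $\mathcal B$, and use (3.1) with the function $\varphi_{\eta\tau}$ of (3.2), where $0<\eta<1$. This gives
$$\|\mathcal B\|_\lambda^2\le C(\eta\lambda\tau)^{1/2}\|\mathcal B\|_\lambda+C\lambda(\eta\tau)^{-3/2}\|\mathcal B\|.$$
For a small fixed $\eta$, (3.4) shows that the first term on the right is at most half of the left side. A second use of (3.4) gives $\|\mathcal B\|^2\gtrsim\tau^5\ge n^{-5/(5+d)}$.

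*Case 2: $\lambda<\tau_n^4$.* Lemma 3 with smoothing parameter $\tau_n^4$ gives
$$\|v\|\lesssim\tau_n^2\lambda^{-1/2}\|v\|_\lambda,\qquad v\in X.\tag{3.5}$$
Fix $\Lambda\ge1$. For large $n$, there are $\gtrsim(\Lambda\tau_n)^{-d}$ disjoint cubes of side $\Lambda\tau_n$ in $\Omega$. Place in each a rescaled copy $\phi_j$ of a fixed smooth bump, with $\|\phi_j\|=1$. Then $\|L\phi_j\|\lesssim(\Lambda\tau_n)^{-2}$, and Assumption 3 gives $\|\phi_j\|_n\lesssim1$.

Define $y_j\in X$ by $\langle y_j,v\rangle_\lambda=(\phi_j,v)$ for all $v\in X$. By (3.5), $\lambda\|Ly_j\|\le\lambda^{1/2}\|y_j\|_\lambda\lesssim\tau_n^2$. Consequently,
$$1=(y_j,\phi_j)_n+\lambda(Ly_j,L\phi_j)\le C\|y_j\|_n+C\Lambda^{-2}.$$
For a large fixed $\Lambda$, we obtain $\|y_j\|_n\gtrsim1$. Since $(\hat w,\phi_j)=n^{-1}\sum_i\varepsilon_iy_j(\mathbf p_i)$, Bessel's inequality gives
$$\mathbb E\|\hat w\|^2\ge\frac{\sigma^2}n\sum_j\|y_j\|_n^2\gtrsim\frac1{n\tau_n^d}=n^{-5/(5+d)}.\qquad∎$$

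**Remark 1.** Take $L=-\Delta$, $u=0$ and $f_0=(1-|\mathbf p|^2)^2$ on the unit disc. This is the test case in which Arnone et al. (2022) observe the rate $n^{-5/7}$. By Theorem 4, no sequence $\lambda_n$ improves that rate. By Theorem 3, the weight $1-|\mathbf p|^2$ raises it to $n^{-4/5}$.

## 4. Numerical Solution of the Estimation Problem

From now on, $\Omega$ is a Lipschitz polygon or polyhedron, and $f_0\in H^2(\Omega)$. Let $\mathcal T_h$ belong to a quasi-uniform family of conforming simplicial meshes, with largest diameter $h$. Let $V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$, and let $I_h$ be the nodal interpolant. The affine space $V_{h,\gamma}=I_hf_0+V_h$ depends on $f_0$ only through $\gamma$.

For $f\in V_{h,\gamma}$ and $v\in V_h$, define $R_hf\in V_h$ and $G_hv\in V_h$ by
$$(R_hf,\psi)_*=a(f,\psi)-(u,\psi),\qquad(G_hv,\psi)_*=a(v,\psi),\qquad\psi\in V_h.$$
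These inner products are finite by (2.5). The finite-element estimator is
$$\hat f_h=\operatorname*{argmin}_{f\in V_{h,\gamma}}\ \frac1n\sum_i(f(\mathbf p_i)-z_i)^2+\lambda\|R_hf\|_*^2.$$

Let $\{\psi_j\}$ be the nodal basis of $V_h$. Put $\Psi_{ij}=\psi_j(\mathbf p_i)$, $A_{ij}=a(\psi_j,\psi_i)$ and $\mathbf u_i=(u,\psi_i)$. Let $\Psi^D$ and $A^D$ be the corresponding columns for the boundary nodes, and let $\boldsymbol\gamma$ collect the boundary values. The optimality conditions are
$$\begin{bmatrix}\Psi^T\Psi/n&\lambda A^T\\A&-M^\omega\end{bmatrix}\begin{bmatrix}\hat{\mathbf f}\\\hat{\mathbf g}\end{bmatrix}=\begin{bmatrix}\Psi^T(\mathbf z-\Psi^D\boldsymbol\gamma)/n\\\mathbf u-A^D\boldsymbol\gamma\end{bmatrix},\qquad M^\omega_{ij}=\int_\Omega\frac{\psi_i\psi_j}\omega.$$
For $\omega\equiv1$, this is the mixed method of Azzimonti et al. (2014). A relaxed weight changes the entries of the mass matrix but not its sparsity.

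## 5. Rates for the SR-PDE Estimator: Finite-Element Problem

In this section, $J$ and $\langle\cdot,\cdot\rangle_\lambda$ are defined on $V_h$, with $G_h$ in place of $G$. We use the usual local interpolation and inverse estimates (Brenner and Scott (2008, Ch. 4)).

**Assumption 4.** *We have $q_n\le r$, $q_n\lesssim h\le c_0r$ and $\lambda\le\lambda_0$. Here $c_0$ and $\lambda_0$ are the small constants of Lemmas 5 and 6.*

Under Assumptions 3 and 4, each element contains $\lesssim nh^d$ locations. Hence
$$\|w\|_n^2\lesssim h^d\sum_{T\in\mathcal T_h}\|w\|_{L^\infty(T)}^2\tag{5.1}$$
for continuous $w$. In particular, $\|v\|_n\lesssim\|v\|$ on $V_h$.

The next lemma is a form of the superapproximation argument of Nitsche and Schatz (1974).

**Lemma 5.** *There is $c_0\in(0,1)$ with the following property. Let $\ell$ and $\rho$ be as in Lemma 2, with $|\nabla\ell|\le1$ and $h\le c_0\min\ell$. For $v\in V_h$, the function $\psi=I_h(\rho^2v)$ satisfies (2.6) and $(v/\ell^2,\psi)\ge\frac12\|\rho v/\ell\|^2$.*

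**Proof.** On an element $T$, both $\rho$ and $\ell$ vary by a factor $1+O(c_0)$. Let $\rho_T$ and $\ell_T$ be their values at a point of $T$. On $T$,
$$\psi=\rho_T^2v+I_h\{(\rho^2-\rho_T^2)v\},\qquad|\rho^2-\rho_T^2|\lesssim\rho_T^2h/\ell_T.$$
The inverse estimates give
$$\|\psi-\rho^2v\|_T+h\|\nabla\psi-\rho^2\nabla v\|_T\lesssim(h/\ell_T)\,\rho_T^2\|v\|_T.$$
Summing over the elements proves both claims when $c_0$ is small. ∎

**Lemma 6.** *There is $\lambda_0\in(0,1]$ such that, under Assumptions 1–4, (2.8) holds for all $v\in V_h$.*

**Proof.** By Lemma 5, the proof of (2.7) applies on $V_h$, with $\psi=I_h(\ell_t^2v)$, for all $t\in[\lambda,1]$.

Take the grid cubes $Q$ of Lemma 3. Let $Q'$ be the concentric cube of side $3r$, and extend $v$ by zero. By Assumption 2, the count of locations per element, and the inverse and Poincaré inequalities,
$$r^dv_Q^2\lesssim\frac1n\sum_{\mathbf p_i\in Q}\big\{v(\mathbf p_i)^2+(v(\mathbf p_i)-v_Q)^2\big\}\lesssim\frac1n\sum_{\mathbf p_i\in Q}v(\mathbf p_i)^2+r^2\|\nabla v\|_{Q'}^2.$$
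Also, $\|v\|_Q^2\lesssim r^dv_Q^2+r^2\|\nabla v\|_Q^2$ and $\|v\|_{\Omega_{3r}}\lesssim r\|\nabla v\|$. Summing gives (2.9), and we conclude as in Lemma 3. ∎

Thus $\hat f_h$ exists and is unique.

### 5.1. Convergence of the bias term

On a nonconvex domain, the usual duality argument for the Ritz projection is weakened by corner singularities. We use instead a projection with a large reaction term, of the largest size that the penalty can absorb. Put
$$\tilde r=\lambda^{1/(4-\alpha)}\ge r,\qquad\ell=\{\lambda(\delta+\tilde r)^\alpha\}^{1/4},\qquad\rho=h+\frac{\tilde r^2}{\delta+\tilde r},\qquad\mathcal E=h\|\rho D^2f_0\|.$$
Then $\tilde r\le\ell\le\delta+\tilde r$, $|\nabla\ell|\le1$, $|\nabla\rho|\le\rho/\ell$ and $\lambda\omega\lesssim\ell^4$. Let
$$m=\mu\ell^{-2},\qquad a_m(v,\psi)=a(v,\psi)+(mv,\psi),$$
where $\mu$ is a sufficiently large constant.

**Lemma 7.** *Under Assumptions 1–4, there is $F\in V_{h,\gamma}$ such that $e=f_0-F$ satisfies $a_m(e,\psi)=0$ for all $\psi\in V_h$, and*
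$$\|e\|+\|e\|_n\lesssim\mathcal E.$$

**Proof.** For large $\mu$, Lemmas 2 and 5 give
$$[v]_\rho^2\lesssim a_m\big(v,I_h(\rho^2v)\big),\qquad[I_h(\rho^2v)]_{1/\rho}\lesssim[v]_\rho,\qquad v\in V_h.$$
Hence $F$ exists and is unique. We also have $|a_m(v,\psi)|\lesssim[v]_\rho[\psi]_{1/\rho}$ for all $v,\psi\in H^1$.

Put $e_0=f_0-I_hf_0$ and $w=e_0-e\in V_h$. The interpolation estimates and (5.1) give $[e_0]_\rho+\|e_0\|+\|e_0\|_n\lesssim\mathcal E$. Since $a_m(w,\psi)=a_m(e_0,\psi)$ for $\psi\in V_h$, it follows that
$$[w]_\rho+[e]_\rho\lesssim\mathcal E.\tag{5.2}$$

It remains to prove that $\|w\|\lesssim\mathcal E$. By Lemma 2 with weight $1$, $a_m$ is coercive on $H_0^1$. Let $y\in H_0^1$ solve $a_m(\psi,y)=(w,\psi)$ for all $\psi\in H_0^1$. Testing with $\psi=y/\ell^2$, and using Lemma 2 with weight $1/\ell$, we obtain
$$\|\nabla y/\ell\|+\|y/\ell^2\|\lesssim\|w\|.$$
Hence $\|my\|\lesssim\|w\|$, and $\|L^*y\|=\|w-my\|\lesssim\|w\|$.

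Split $y=y_1+y_2$, with $y_1=\chi_{\tilde r}\,y$. On $\Omega_{\tilde r}$, we have $\ell\asymp\tilde r$ and $\rho\ge\tilde r/2$. Therefore $[y_2]_{1/\rho}\lesssim\|w\|$, and (2.4) gives $\|y_1\|_{H^2}\lesssim\|w\|$. Since $\rho\ge h$ and $\ell\ge h$, also $[y_1-I_hy_1]_{1/\rho}\lesssim\|w\|$.

The function $y_1$ has compact support in $\Omega$, so we may integrate by parts against $e_0$. Using the orthogonality of $e$ and (5.2), we get
$$\|w\|^2=a_m(w,y)=a_m(w,y_2)+(e_0,L^*y_1+my_1)-a_m(e,y_1-I_hy_1)\lesssim\mathcal E\|w\|.$$
Finally, $\|w\|_n\lesssim\|w\|$ by (5.1). ∎

**Theorem 5.** *Under Assumptions 1–4,*
$$\|f_0-\mathbb E\hat f_h\|+\|f_0-\mathbb E\hat f_h\|_n\lesssim\mathcal K(\lambda)+\mathcal E.$$
*Moreover,*
$$\mathcal E\lesssim(h^2+h\tilde r)\|f_0\|_{H^2},\qquad\mathcal E\lesssim(h^2+h\tilde r^{3/2})\|f_0\|_{H^\theta}\quad(\theta>5/2).\tag{5.3}$$

**Proof.** By Lemma 7, $(R_hF,\psi)_*=(g_0+me,\psi)$ for all $\psi\in V_h$. Put $\mathcal B_h=F-\mathbb E\hat f_h\in V_h$. Taking expectations in the optimality conditions gives
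$$\langle\mathcal B_h,v\rangle_\lambda=\lambda(g_0,G_hv)+\lambda(me,G_hv)-(e,v)_n,\qquad v\in V_h.$$
Since $(\lambda\omega)^{1/2}m\lesssim1$, the last two terms are bounded by $C(\|e\|+\|e\|_n)\|v\|_\lambda$.

For the first term, let $\varphi\in H^2\cap H_0^1$. Then
$$(g_0,G_hv)=(\omega g_0-I_h\varphi,G_hv)_*+a(v,I_h\varphi-\varphi)+(v,L^*\varphi).$$
By (2.5) and $h\le r$, we have $\|\varphi-I_h\varphi\|_*\lesssim\lambda^{1/2}\|\varphi\|_{H^2}$. By Lemma 6,
$$|a(v,I_h\varphi-\varphi)|\lesssim h\|v\|_{H^1}\|\varphi\|_{H^2}\lesssim\|v\|_\lambda\|\varphi\|_{H^2}.$$
Thus $\lambda|(g_0,G_hv)|\lesssim\mathcal K(\lambda)\|v\|_\lambda$, and so $\|\mathcal B_h\|_\lambda\lesssim\mathcal K(\lambda)+\mathcal E$. The first claim now follows from Lemmas 6 and 7.

The first bound in (5.3) follows from $\rho\le h+\tilde r$. For the second, apply (2.3) to $D^2f_0$ on the strips $\Omega_{2^k\tilde r}$:
$$\Big\|\frac{D^2f_0}{\delta+\tilde r}\Big\|^2\lesssim\sum_{k\ge0}(2^k\tilde r)^{-2}\|D^2f_0\|_{\Omega_{2^k\tilde r}}^2\lesssim\tilde r^{-1}\|f_0\|_{H^\theta}^2.\qquad∎$$

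### 5.2. Convergence of the variance term

**Theorem 6.** *Under Assumptions 1–4, $\hat w_h=\hat f_h-\mathbb E\hat f_h$ satisfies*
$$\mathbb E\|\hat w_h\|^2+\mathbb E\|\hat w_h\|_n^2\lesssim\frac{\sigma^2}{n\lambda^{d/4}}.$$

**Proof.** The function $\hat w_h$ solves the second equation of (2.10) on $V_h$. In view of Lemma 6, (5.1) and the proof of Theorem 2, it suffices to prove Lemma 4 on $V_h$. We need it for all $t\in(0,1]$, including those for which the mesh does not resolve $\ell_t$.

Call an element $T$ *unresolved* if $\min_T\ell_t\le h$. On such an element $\ell_t\le2h$, so $1\lesssim\int_T\ell_t^{-d}$. By the computation in (3.3), there are $\lesssim t^{-d/4}$ unresolved elements. Require $v\in V_h$ to vanish on all of them. This imposes $\lesssim t^{-d/4}$ linear conditions.

Apply Lemmas 2 and 5 with both $\rho$ and $\ell$ equal to $\bar\ell=\ell_t+h/c_0$. The test function $\psi=I_h(\bar\ell^2v)$ vanishes on the unresolved elements, and $\bar\ell\asymp\ell_t$ on the others. Hence (2.5) gives
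$$\|\psi\|_*\lesssim t^{1/2}\big(\|\bar\ell\nabla v\|+\|v\|\big).$$
As in Lemma 3, we obtain $\|\ell_t\nabla v\|\le\|\bar\ell\nabla v\|\lesssim\|v\|+t^{1/2}J(v)$. Imposing also the zero-mean conditions of Lemma 4 completes the proof. ∎

### 5.3. Convergence of the MSE

**Theorem 7.** *Let the misfit have order $s$, and set $\lambda=n^{-4/(2s+d)}$. Let Assumptions 1–4 hold, with $h\lesssim\lambda^{s/8}$. Suppose that one of the following holds.*

*(a) The weight is relaxed, and $f_0\in H^s(\Omega)$.*

*(b) The weight is standard. If $s>2$, then $f_0\in H^3(\Omega)$. If $s=4$, then also $h\lesssim\lambda^{5/8}$.*

*Then*
$$\mathbb E\|\hat f_h-f_0\|^2+\mathbb E\|\hat f_h-f_0\|_n^2=O\big(n^{-2s/(2s+d)}\big).$$

**Proof.** By Theorems 1, 5 and 6, it suffices to show that $\mathcal E=O(\lambda^{s/4})$. We have $h^2\lesssim\lambda^{s/4}$, so only the second terms in (5.3) remain.

In case (a), $\tilde r=\lambda^{1/3}$. If $s\le8/3$, then $h\tilde r\lesssim\lambda^{s/8+1/3}\le\lambda^{s/4}$. If $s>8/3$, then $h\tilde r^{3/2}\lesssim\lambda^{s/8+1/2}\le\lambda^{s/4}$.

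In case (b), $\tilde r=\lambda^{1/4}$. If $s=2$, then $h\tilde r\lesssim\lambda^{1/2}$. If $s=5/2$, then $h\tilde r^{3/2}\lesssim\lambda^{11/16}\le\lambda^{5/8}$. If $s=4$, then $h\tilde r^{3/2}\lesssim\lambda$. ∎

**Remark 2.** For $s=4$, part (a) allows $h\asymp n^{-2/(8+d)}$ under the designs of Section 2.2, because $\lambda^{1/2}=o(r)$. The mesh then has order $n^{2d/(8+d)}$ nodes, or $n^{2/5}$ in the plane.

No quasi-uniform mesh of coarser order suffices. Each element contains a ball of radius $\gtrsim h$, on which the squared $L^2$ distance from $|\mathbf p|^2$ to the affine functions is $\gtrsim h^{4+d}$. Thus, for $f_0=|\mathbf p|^2$, every piecewise linear estimator on $\mathcal T_h$ has MSE $\gtrsim h^4$.

**Remark 3.** A quasi-uniform mesh whose interior nodes are the data locations has $h\asymp q_n\asymp n^{-1/d}$, and it satisfies all the mesh conditions of Theorem 7 for large $n$. In the plane, part (b) therefore improves the rate in Theorem 6 of Arnone et al. (2022) from $n^{-2/3}$ to $n^{-4/5}$, for the same estimator, when $f_0\in H^3$ and $g_0\in H^2\cap H_0^1$. The experiments in their Section 6.2 show no such gain, but they keep $\lambda\propto n^{-2/3}$ throughout.

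## 6. Discussion

For fields smoother than $H^{5/2}$, the loss caused by a nonzero boundary misfit comes from the uniform weighting of the penalty. A fixed weight removes it for smoothness up to four, both before and after discretization. The analysis also covers several extensions proposed by Arnone et al. (2022): exact rates, transport terms in the finite-element estimator, meshes independent of the data, and three-dimensional domains.

Some restrictions remain. The Dirichlet values $\gamma$ are assumed known, and Neumann and mixed conditions are not treated. The choice of $\lambda$ uses $s$, and we have not studied data-driven selection. Theorem 4 concerns only the infinite-dimensional estimator. We construct relaxed weights in three dimensions only for $C^2$ domains and polyhedra. Finally, the finite-element integrals are taken to be exact. The effect of quadrature in $M^\omega$, and the size of the gain at moderate sample sizes, call for a numerical study.
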